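# Backward induction and information growth for exact Gaussian observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a signal in $S^{d-1}$, $d\ge17$, be the spherical lift of a uniform point of a cube of diameter one, observed through $t$ independent blocks of $\lfloor (d-1)/16\rfloor$ exact Gaussian measurements. We give a short proof that messages with at most $N$ values per block carry $O(t(d+d^{-1}\log N))$ information about the signal. The bound persists when each message is followed by a nested dyadic cell that restores the spread of the posterior. This recovers OpenAI's repeated-localization theorem in full, with the same cells, and strengthens it to an exponential-moment bound. The proof is one backward induction on one norm, in which revealing a cell costs a factor of two.

## 1 Introduction

A message computed from exact measurements can exploit whatever earlier messages have revealed about the signal. A proof that moves forward in time must therefore control a posterior that may become very irregular. The repeated-localization theorem of [1, Theorem 3.2] does so by revealing a small cell around the signal after each message. It shows that messages with at most $\exp(Ad^2)$ values, together with these cells, carry $O_A(d)$ nats per block.

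This paper proves that theorem by working backward from the last message. The experiment is the same. With $n=d-1$, the signal is
$$\phi(Z)=\bigl(Z,\sqrt{1-\|Z\|^2}\bigr),\qquad Z\ \text{uniform on}\ Q_0=\bigl[-\tfrac1{2\sqrt n},\tfrac1{2\sqrt n}\bigr)^n .$$
Each block consists of $k=\lfloor n/16\rfloor\ge1$ independent standard Gaussian rows and their exact inner products with the signal. For messages with at most $N$ values, Theorem 3.1 bounds the information in $t$ messages and cells by
$$\Bigl(20n+\frac{5\log N}{k}\Bigr)t .$$
The bound holds for every cell rule that chooses from a finite list, fixed by the history, with at most $2^{nj/2}$ cells at each relative depth $j$. The rule of [1] is of this kind. We also recover its depth and spread guarantees.

### 1.1 Why one norm is enough

Attach a nonnegative payoff function $F_h$ to each final history $h$. We prove that the expected payoff is at most $(2K)^t\max_h\|F_h\|_{L^5}$, where $K=25^nN^{1/k}$. The fifth root of any posterior density has $L^5$ norm one. Using it as the payoff bounds an exponential moment of the information, and Jensen's inequality finishes the proof.

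To bound the payoff, we measure its expected value from each intermediate history in the dyadic Morrey norm
$$\|f\|_*=\sup_R\,|R|^{-1/5}\int_R f,$$
where $|R|$ is the prior mass of a cell. Three facts drive the induction.

- A payoff with $L^5$ norm one, supported in a cell $Q$, has norm at most $|Q|^{3/5}$. This is Hölder's inequality.
- Stepping back over a revealed cell costs a factor $2$. This is the triangle inequality and a geometric series, which converges because $3/5>1/2$.
- Stepping back over a message costs a factor $K$. This is the only geometric estimate.

### 1.2 Context and sources of the argument

Raz [5] proved that learning parities with small memory requires many samples. Sharan, Sidford, and Valiant [6] obtained a memory–sample tradeoff for Gaussian regression with small noise. We use their method of expanding a projection moment in independent points and orthogonalizing. Controlling projections by inverse distances is classical; see Mattila [7].

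The theorem proved here is due to [1], and we know of no proof outside that paper. Its Section 3 estimates projections uniformly over $L^2$ weights and uses two duality arguments. It then splits the information in a message according to the size of the labels, proves three entropy estimates for the selected cell, and absorbs the expected depth by comparing two information bounds. None of these steps is needed below. Sections 4–6 of [1] give variants that also balance entropy against depth. The related bound in [4] concerns information conditional on an extra projection.

The closest predecessor of our method is the companion paper [2], which propagates a local mass bound backward to control a learner's success probability; see also [3]. Our Lemma 3.3 is a dyadic form of the block estimate in [2]. The projected ellipsoid and the root of $N$ in that lemma come from there. Its proof here defines densities as lower limits, as in [1, Lemma 13.3] and [3], and so needs no duality. The spread check in Section 3.4 adapts [1, Lemmas 3.5 and 4.1]. The link between Hölder's inequality and Rényi divergence is standard; see [8].

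Our contribution is the two observations that make the backward method prove the information theorem. A root of the posterior density is an admissible payoff, and the weight $|Q|^{3/5}$ pays for all the revealed cells. No result of [1]–[8] is used without proof.

### 1.3 Reading the argument

Section 2 defines the experiment and the cell rules. Sections 3.1–3.3 prove the information and depth bounds. Section 3.4 verifies the spread property, which those bounds do not use. Section 3.5 derives the known sample lower bound for finite-state learners.

## 2 The prior, the messages, and the cells

Throughout, $d\ge17$, $n=d-1$, and $k=\lfloor n/16\rfloor$, so that $16k\le n$ and $d\le32k$. Logarithms are natural. Let $\mu_0$ be uniform probability on $Q_0$, and write $|E|=\mu_0(E)$.

A *cell* is a half-open dyadic subcube of $Q_0$. At level $J$ it has diameter $2^{-J}$, side $2^{-J}/\sqrt n$, and mass $2^{-nJ}$. The *depth* of a subcell within a cell is the difference of their levels.

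We use three elementary facts.

**(a)** The unit ball of $\mathbb R^q$ has volume $v_q\le(2\pi e/q)^{q/2}$. Indeed, integrating $e^{-\|x\|^2/2}$ over the ball of radius $\sqrt q$ gives $e^{-q/2}q^{q/2}v_q\le(2\pi)^{q/2}$.

**(b)** The map $\phi$ is $2$-Lipschitz, because the gradient of its last coordinate has norm at most $1/\sqrt3$ on $Q_0$.

**(c)** If a $q\times d$ matrix $X$ has rank $q<d$, then $X\phi(Z)$ has a Lebesgue density, and so does $XS$ for $S$ uniform on the sphere. Indeed, the first $n$ coordinates of $S$ have density proportional to $(1-\|z\|^2)^{-1/2}$ on the unit ball. By rotation invariance, $XS$ therefore has a density. The same formula shows that the law of $\phi(Z)$ is absolutely continuous with respect to that of $S$.

**The experiment.** Draw $Z\sim\mu_0$ and standard Gaussian $k\times d$ matrices $X_1,X_2,\dots$, all independently. The transcript after $i$ blocks is
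$$\Pi_i=(W_1,Q_1,\dots,W_i,Q_i).$$
We call its values *histories*. The empty history has last cell $Q_0$. Suppose $\Pi_{i-1}=h$ and the last cell of $h$ is $Q$. The next two entries are produced as follows.

1. Given $Z$, $X_i$, and the past, the message $W_i$ equals $w\in\{1,\dots,N\}$ with probability $\pi_{h,w}(X_i,X_i\phi(Z))$. The functions $\pi_{h,w}$ are Borel and nonnegative, and $\sum_w\pi_{h,w}=1$ everywhere.
2. If $W_i=w$, the next cell is $Q_i=U_{h,w}(Z)$. Here $U_{h,w}$ is a Borel map with finite range $\mathcal U_{h,w}$ that sends each $z\in Q$ to a subcell of $Q$ containing $z$.

There are finitely many histories of each length. Let $J_i$ be the level of $Q_i$. The message rules may depend on earlier cells; in [1] they depend only on earlier messages.

Call the cell rule **sparse** if each $\mathcal U_{h,w}$ contains at most $2^{nj/2}$ cells of depth $j$ in $Q$, for every $j\ge0$. The constant rule $Q_i=Q_0$ is sparse.

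**The deepest-heavy rule.** The rule of [1] is defined recursively. Suppose $(h,w)$ has probability $p>0$, and let $\lambda$ be the conditional law of $Z$ given $(h,w)$. A depth-$j$ subcell $U$ of $Q$ is *heavy* if
$$\lambda(U)\ge2^{-nj/2}.$$
The cell $Q$ is heavy, and at most $2^{nj/2}$ cells of depth $j$ are heavy. Since $\lambda\le\mu_0/p$, a heavy cell has $2^{-nj/2}\le2^{-nj}/p$, so there are only finitely many of them. Let $U_{h,w}(z)$ be the deepest heavy cell containing $z$. If $p=0$, put $U_{h,w}(z)=Q$. This rule is sparse.

## 3 The information bound by backward induction

For a history $h$ of length $t$ and positive probability, let $L_h$ be the density of the law of $Z$ given $\Pi_t=h$, relative to $\mu_0$. Put $L_h=1$ for the other histories.

**Theorem 3.1 (Repeated localization).** *Let $d\ge17$, $N\ge1$, and $t\ge0$, and put $\Lambda=4n+(\log N)/k$. In the experiment of Section 2, every sparse cell rule satisfies*
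$$\mathbb E\bigl[L_{\Pi_t}(Z)^{1/5}\bigr]\le e^{\Lambda t} \tag{1}$$
*and*
$$(n\log2)\,\mathbb EJ_t\le I(Z;\Pi_t)\le5\Lambda t. \tag{2}$$
*For the deepest-heavy rule there are also numbers $B_i\ge1$, determined by $\Pi_i$, such that almost surely, for every $l\ge0$ and every depth-$l$ subcell $R$ of $Q_i$,*
$$\mathbb P(Z\in R\mid\Pi_i)\le B_i2^{-nl/2}. \tag{3}$$
*They satisfy $\sum_{i=1}^t\mathbb E\log B_i\le(t+\mathbb EJ_t)\log2$.*

This contains [1, Theorem 3.2]. The hypothesis there is $(2/m+e^{-ck})\log N\le C_0d$, with $m=\lfloor n/8\rfloor\le3k$. It implies $(\log N)/k\le3C_0d/2$, so (2) gives
$$I(Z;\Pi_t)\le(20+8C_0)\,dt,\qquad \mathbb EJ_t\le(40+16C_0)\,t .$$
For $N\le\exp(Ad^2)$, the information is at most $(20+160A)\,dt$. Inequality (1) says that the upper bound in (2) holds even for the Rényi divergence of order $6/5$ of the joint law from the product of its marginals.

For a Borel function $f\ge0$ on $Q_0$, define
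$$\|f\|_*=\sup_{R\text{ a cell}}|R|^{-1/5}\int_Rf\,d\mu_0 .$$
This norm is monotone and subadditive, and it dominates $\int f\,d\mu_0$.

### 3.1 Inverse distance to a plane

A function of bounded norm has little mass near a low-dimensional plane, because few cells come close to that plane.

**Lemma 3.2 (Inverse distance).** *Let $\|f\|_*\le1$, let $R$ be a cell of diameter $r$, and let $z_0\in R$. Every affine subspace $V\subset\mathbb R^d$ through $\phi(z_0)$ of dimension at most $k$ satisfies*
$$\int_R\operatorname{dist}(\phi(z),V)^{-k}f(z)\,d\mu_0(z)\le D_R:=20^n\,r^{-k}|R|^{1/5}.$$

*Proof.* Dropping the last coordinate maps $V$ onto an affine subspace $V'\subset\mathbb R^n$ through $z_0$, of dimension at most $k$. Write $z-z_0=u+v$, with $u$ parallel and $v$ orthogonal to $V'$. Then $\operatorname{dist}(\phi(z),V)\ge\|v\|$. On $R$ we have $\|u\|,\|v\|\le r$, and $v\ne0$ almost everywhere.

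Let $\delta=2^{-l}$ with $l\ge0$. A depth-$l$ subcell of $R$ has diameter $\delta r$. If it meets $\{\|v\|\le\delta r\}$, it lies in the ellipsoid
$$\|u\|^2+\|v\|^2/\delta^2\le5r^2.$$
By (a) and $10\pi e<100$, this ellipsoid has volume at most $\delta^{n-k}(10r/\sqrt n)^n$. Each subcell has volume $(\delta r/\sqrt n)^n$, so there are at most $10^n\delta^{-k}$ such subcells. The integral of $f$ over each is at most $\delta^{n/5}|R|^{1/5}$.

Summing over the shells $\delta r/2<\|v\|\le\delta r$ bounds the required integral by
$$(2/r)^k\,10^n|R|^{1/5}\sum_{l\ge0}2^{-l(n/5-2k)}.$$
The series is at most $2$ because $n/5-2k\ge1$, and $2^{k+1}\le2^n$. ∎

### 3.2 The cost of one message

In the next lemma a message chooses among $N$ payoffs. The choice increases the norm by a factor that involves only the $k$th root of $N$.

**Lemma 3.3 (One block).** *Let $X$ be a standard Gaussian $k\times d$ matrix, and let $\pi_1,\dots,\pi_N\ge0$ be Borel functions with sum one. For Borel $g_1,\dots,g_N\ge0$, put*
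$$f(z)=\mathbb E_X\sum_w\pi_w(X,X\phi(z))\,g_w(z).$$
*Then $\|f\|_*\le K\max_w\|g_w\|_*$, where $K=25^nN^{1/k}$.*

*Proof.* By homogeneity, assume $\|g_w\|_*\le1$ for all $w$. Fix a cell $R$ of diameter $r$. Let $\rho_w$ be the restriction of $g_w\mu_0$ to $R$; its mass is at most $|R|^{1/5}$. For integers $a\ge1$, let $C_a\subset\mathbb R^k$ be the centered cube of side $1/a$, and define
$$p_w(X,y)=\liminf_{a\to\infty}\,a^k\rho_w\{z:X\phi(z)\in y+C_a\}.$$
This function is jointly Borel. Almost surely $X$ has rank $k$. In that case, by (c) and Lebesgue differentiation, $p_w(X,\cdot)$ is a density for the image of $\rho_w$ under $z\mapsto X\phi(z)$.

We first show that, for every $z_0\in R$,
$$\mathbb E_X\,p_w(X,X\phi(z_0))^k\le D_R^k. \tag{4}$$
Given further points $z_1,\dots,z_k\in R$, put $s_i=\phi(z_i)$ and
$$\Delta_i=\operatorname{dist}\bigl(s_i,\operatorname{aff}(s_0,\dots,s_{i-1})\bigr).$$
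The vector $s_i-s_0$ is a combination of the earlier differences $s_j-s_0$, plus a vector of length $\Delta_i$ orthogonal to them. Conditional on the images of the earlier differences, $X(s_i-s_0)$ is therefore Gaussian with covariance $\Delta_i^2I_k$. It lies in $C_a$ with conditional probability at most $(a\Delta_i)^{-k}$, read as $+\infty$ if $\Delta_i=0$. Expanding the $k$th power and applying Fatou's lemma gives
$$\mathbb E_X\,p_w(X,Xs_0)^k\le\int\prod_{i=1}^k\Delta_i^{-k}\,d\rho_w(z_1)\cdots d\rho_w(z_k).$$
Integrating out $z_k,\dots,z_1$ in turn by Lemma 3.2 proves (4).

By (b), $\phi(R)$ lies in a ball of radius $r$. Let $E_X$ be the image of this ball under $X$. It is an ellipsoid of volume $v_kr^k\det(XX^{\mathsf T})^{1/2}$. Hadamard's inequality bounds the last factor by the product of the row lengths, whose expectation is at most $d^{k/2}$. By (a) and $d\le32k$,
$$\mathbb E_X\operatorname{vol}(E_X)\le(64\pi e)^{k/2}r^k\le(24r)^k. \tag{5}$$

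Set $\tau=D_RN^{1/k}$. The cases $p_w\le\tau$ and $p_w>\tau$ give
$$\pi_wp_w\le\tau\pi_w+\tau^{-k}p_w^{k+1}.$$
Also $\int p_w(X,y)^{k+1}dy=\int p_w(X,X\phi(z))^k\,d\rho_w(z)$. Using $\sum_w\pi_w=1$, and then (4) and (5), we obtain
$$\begin{aligned}
\int_Rf\,d\mu_0&=\mathbb E_X\sum_w\int_{E_X}\pi_wp_w\,dy\\
&\le\tau(24r)^k+\tau^{-k}ND_R^k\,|R|^{1/5}\\
&=\bigl(20^n24^kN^{1/k}+1\bigr)|R|^{1/5}.
\end{aligned}$$
The last factor in parentheses is at most $K$, since $(5/4)^n\ge(5/4)^{16k}\ge25^k$. ∎

### 3.3 Closing the induction

**Proposition 3.4 (Terminal payoffs).** *Fix a sparse cell rule, and attach a Borel function $F_h\ge0$ to each history $h$ of length $t$. Then*
$$\mathbb E\,F_{\Pi_t}(Z)\le e^{\Lambda t}\max_h\|F_h\|_{L^5(\mu_0)}.$$

*Proof.* Assume that the maximum is at most one. For a history $h$ with last cell $Q$, define its expected payoff $f_h$ backward in time. At length $t$, put $f_h=F_h\mathbf 1_Q$. At smaller lengths, put $f_h=0$ outside $Q$ and
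$$f_h(z)=\mathbb E_X\sum_w\pi_{h,w}(X,X\phi(z))\,f_{(h,w,U_{h,w}(z))}(z)\qquad(z\in Q). \tag{6}$$
Each matrix is independent of $Z$ and the preceding transcript, so $\mathbb Ef_{\Pi_i}(Z)$ does not depend on $i$. Hence
$$\mathbb EF_{\Pi_t}(Z)=\int f_\varnothing\,d\mu_0\le\|f_\varnothing\|_* .$$

We claim that a history $h$ of length $i$ with last cell $Q$ satisfies
$$\|f_h\|_*\le(2K)^{t-i}|Q|^{3/5}. \tag{7}$$
For $i=t$, Hölder's inequality gives, for every cell $R$,
$$\int\mathbf 1_R\mathbf 1_QF_h\,d\mu_0\le|R|^{1/5}|Q|^{3/5}.$$
Now let $i<t$, and assume (7) at length $i+1$. In (6), bound the payoff of the selected cell by the sum over all candidates,
$$g_w=\sum_{U\in\mathcal U_{h,w}}f_{(h,w,U)} .$$
Sparsity gives
$$\sum_{U\in\mathcal U_{h,w}}|U|^{3/5}\le|Q|^{3/5}\sum_{j\ge0}2^{nj/2}\,2^{-3nj/5}\le2|Q|^{3/5}.$$
By the triangle inequality, $\|g_w\|_*\le2(2K)^{t-i-1}|Q|^{3/5}$. Lemma 3.3 now proves (7).

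The proposition is the case $i=0$, because $2K\le50^nN^{1/k}\le e^\Lambda$. ∎

*Proof of (1) and (2).* The payoffs $F_h=L_h^{1/5}$ have $L^5(\mu_0)$ norm one, so Proposition 3.4 gives (1). By Jensen's inequality,
$$I(Z;\Pi_t)=\mathbb E\log L_{\Pi_t}(Z)\le5\log\mathbb E\bigl[L_{\Pi_t}(Z)^{1/5}\bigr]\le5\Lambda t.$$
The posterior is supported in $Q_t$, so $\mathbb E[1/L_{\Pi_t}(Z)\mid\Pi_t]\le|Q_t|=2^{-nJ_t}$. Conditional Jensen then gives $I(Z;\Pi_t)\ge(n\log2)\,\mathbb EJ_t$. ∎

### 3.4 The selected cells restore spread

*Proof of the remaining assertions of Theorem 3.1.* Use the deepest-heavy rule. Condition on a value of $(\Pi_{i-1},W_i)$ of positive probability, with posterior $\lambda$. Let $U$ be a cell of depth $j$ that is selected with conditional probability $p_U>0$. On the event $Q_i=U$, put $B_i=\lambda(U)/p_U\ge1$.

Inequality (3) is trivial for $l=0$. Let $R$ have depth $l\ge1$ in $U$. If $R$ is heavy, no point of $R$ selects $U$, so the left side of (3) is zero. Otherwise
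$$\lambda(R)<2^{-n(j+l)/2}\le\lambda(U)\,2^{-nl/2},$$
and division by $p_U$ proves (3).

Cells of a given depth are disjoint, so
$$\mathbb E\bigl[2^{-(J_i-J_{i-1})}B_i\bigm|\Pi_{i-1},W_i\bigr]\le\sum_{j\ge0}2^{-j}\sum_{U\text{ of depth }j}\lambda(U)\le2 .$$
Jensen's inequality gives $\mathbb E\log B_i\le(1+\mathbb E(J_i-J_{i-1}))\log2$. Summing over $i$ completes the proof of the theorem. ∎

### 3.5 Application to finite-state learners

Proposition 3.4 also yields the sample bound of [1, Corollary 3.6]. We prove it in the stronger form established in [3].

A learner reads pairs $(x,\langle x,S\rangle)$ with independent standard Gaussian rows $x$. It keeps one of $2^M$ states between pairs and stops by a deterministic time $T$. Its unit output $\widehat S$ depends on the terminal state, the stopping index, and fresh randomness. A shared seed may select the rules. The seed and the initial state are jointly independent of the signal and rows, and the whole experiment is jointly measurable. For each seed, the transition and stopping probabilities are measurable for the completion of $\gamma_d(dx)\,dy$, where $\gamma_d=N(0,I_d)$.

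**Corollary 3.5.** *Let $d\ge17$ and $0<\epsilon\le1/10$. Suppose such a learner achieves $\arccos\langle S,\widehat S\rangle\le\epsilon$ with probability at least $2/3$ for $S$ uniform on $S^{d-1}$. Then, for an absolute $c>0$,*
$$T\ge\frac{c\,d\log(1/\epsilon)}{1+M/d^2}.$$
*In particular, this holds if the success probability is at least $2/3$ for every fixed signal.*

*Proof.* We first show that $T>k$, following [1, Section 6.5]. Let $P$ be the orthogonal projection onto the span of all $T$ rows. Given the rows, the reflection $S\mapsto2PS-S$ preserves both the law of $S$ and the labels. Hence
$$\tfrac14<\tfrac23\cos\tfrac1{10}-\tfrac13\le\mathbb E\langle S,\widehat S\rangle=\mathbb E\langle PS,\widehat S\rangle\le\sqrt{T/d}.$$
Thus $T>d/16>k$, and $t=\lceil T/k\rceil\le2T/k$.

Fix a seed and an initial state with success probability at least $2/3$. Make the finitely many rules Borel by changing them on a null set. By (c), the observed pairs almost surely avoid that set. Next write $S=O\phi(Z)$, where $O$ is an independent uniform orthogonal matrix, and fix a value of $O$ with success probability at least $2/3$. Rotating rows and outputs by $O^{\mathsf T}$ gives a learner for the signal $\phi(Z)$.

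For each of $t$ blocks, let the message report the continuing state, or the terminal state and stopping position within the block, or that the learner stopped earlier. Then $N\le(k+2)2^M+1$, so $\Lambda\le32d(1+M/d^2)$. Use the constant cell rule.

Let $F_h(z)$ be the probability that the output specified by $h$ is within angle $\epsilon$ of $\phi(z)$, with $F_h=0$ if $h$ specifies no output. A fixed output can succeed only for $z$ in a ball of radius $\epsilon$. By (a),
$$\int F_h^5\,d\mu_0\le\int F_h\,d\mu_0\le n^{n/2}v_n\epsilon^n\le(5\epsilon)^n .$$
Proposition 3.4 gives $2/3\le e^{\Lambda t}(5\epsilon)^{n/5}$. Since $\epsilon\le1/10$, we have $5\epsilon\le\epsilon^{3/10}$, and therefore
$$\Lambda t\ge\tfrac{3n}{50}\log\tfrac1\epsilon-\log\tfrac32\ge\tfrac n{25}\log\tfrac1\epsilon .$$
The conclusion follows from $T\ge kt/2$ and $k\ge d/32$. ∎
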